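# A Direct Proof of the Greedy Bound for K-Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Young's guarantee for the general (non-metric) $k$-medians problem. If an instance with $n$ elements has a fractional solution of size $k$ and total distance $D$, then his greedy algorithm, given $D$ and $\epsilon>0$, reaches distance at most $(1+\epsilon)D$ with at most $\lceil k\ln(n+n/\epsilon)\rceil$ sites, in linear time per site. The proof sums the constraints of the linear program once and then proceeds as for greedy set cover. It uses no probability and no outside results, and it extends to weighted sites. The same inequality also rounds any fractional solution of size $k\le n$ to at most $k\ln(n/k)+4k+3$ sites with no increase in distance.

## 1 Introduction

An instance of $k$-medians consists of finitely many *sites*, $n\ge1$ *elements*, and a distance $\mathrm{dist}(s,e)\in[0,\infty]$ for every site $s$ and element $e$. The triangle inequality is not assumed. A solution is a set $S$ of sites, and each element is served by a nearest site in $S$. We want both the *size* $|S|$ and the *total distance* $\mathrm{dist}(S)=\sum_e\min_{s\in S}\mathrm{dist}(s,e)$ to be small.

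**Fractional Variants.** A *fractional solution* is a vector $x$ satisfying

$$\sum_s x(s,e)\ge1\quad(\forall e),\qquad\qquad 0\le x(s,e)\le x(s)\quad(\forall s,e).\tag{1}$$

Its size is $\sum_s x(s)$ and its distance is $\mathrm{dist}(x)=\sum_{s,e}x(s,e)\,\mathrm{dist}(s,e)$, where $0\cdot\infty=0$. For any other cost $c(s,e)\in[0,\infty]$, we define $c(S)$ and $c(x)$ by the same formulas. We write $a^+$ for $\max\{a,0\}$.

**Weighted Variants.** In the weighted problem every site comes with a number $\mathrm{size}(s)\ge0$. A set $S$ then has size $\sum_{s\in S}\mathrm{size}(s)$, and a fractional solution has size $\sum_s x(s)\,\mathrm{size}(s)$.

**Approximate Solutions.** We measure an algorithm against any fractional solution of size at most $k$ and distance at most $D<\infty$. Integer solutions are a special case, and $k$ need not be an integer.

**Results.** Section 2 proves the main theorem of Young's report [11, Guarantee 2]. The algorithm, the fractional benchmark, the bounds and the running time are unchanged, and $D=0$ is included. Section 3 obtains the weighted version [11, Guarantee 4] in a few more lines. Section 4 is a separate application: given the fractional solution itself, and $k\le n$, the loss in distance can be removed. Figure 1 lists the bounds.

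| variant | given | distance at most | size at most |
|---|---|---|---|
| unweighted (§2) | $D,\epsilon$ | $(1+\epsilon)D$ | $\lceil k\ln(n+n/\epsilon)\rceil$ |
| weighted (§3) | $D,\epsilon$ | $(1+\epsilon)D$ | $k\ln(n+n/\epsilon)+\max_s\mathrm{size}(s)$ |
| unweighted, $k\le n$ (§4) | $x,k$ | $D$ | $k\ln(n/k)+4k+3$ |

*Figure 1: The three guarantees. Each assumes a fractional solution $x$ of size at most $k$ and distance at most $D$. The first two bounds are Young's [11].*

**Method.** Greedy set cover is analyzed by noting that the number of uncovered elements is at most $k$ times the number that the best set would cover [8, 10]. The corresponding fact for $k$-medians can be read directly from (1); it is inequality (2) below. Young's theorem contains the set-cover bound (take all distances in $\{0,\infty\}$), and our proof has the same steps as the usual proof of that special case.

**Previous Work.** Lin and Vitter [9] achieved distance $(1+\epsilon)D$ with $(1+1/\epsilon)(1+\ln n)k$ sites. Young [11] improved the size by designing a randomized rounding scheme, bounding its failure probability, computing a time-dependent conditional expectation, and derandomizing. His weighted analysis [11, 12] also uses a form of Wald's equation.

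The simplest earlier argument we know for the fractional benchmark is in Young's later paper [13, Lemma 2.2 and Theorem 3.1]. It is stated with other constants but adapts at once to the present theorem. It follows a capped cost through the greedy iterations, as we do. Its bound on one iteration still comes from a two-stage random experiment: sample a site, reassign each element at random, and compute both the probability of reassignment and the expected cost conditioned on it. We keep the outline and remove the experiment. We never construct a rounded solution or assignment to compare with the greedy choice. This saving is smaller than the saving over [11], but it removes the last use of rounding.

Neither ingredient of our proof is new by itself. The algorithm, including its cap, is from [11]. Inequality (2) is an instance of weak duality, as Young remarks of his lemma [13, §6]. Bounds of this kind go back to Cornuéjols, Fisher and Nemhauser [4], and they underlie greedy augmentation for facility location [5, 2] (see also [6, Appendix A]). Our point is that these two ingredients make a complete proof. There are also short greedy analyses based on supermodularity or on the clusters of an optimal solution [1, 7], but they compare only with integer solutions.

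With no loss in distance, Chrobak, Kenyon, Noga and Young [3] obtained size $O(k\log n)$. Young [13] obtained $k(1+2\ln(n/k))$ and asked whether a polynomial-time algorithm can have a leading constant below 2. Section 4 achieves the constant 1. Unlike the algorithm of [13], it requires solving the linear program.

## 2 Greedy K-Medians Algorithm

In this section we prove the main theorem. Figure 2 restates the algorithm of [11, Figure 3]. It measures distance in units of $(1+\epsilon)D$, and $d_e$ is the distance from $e$ to $S$ in these units, capped at 1.

> **input:** sites, $n$ elements, dist, $D$, $\epsilon$.
> **output:** a set $S$ of sites.
>
> 1. Let $c(s,e):=\mathrm{dist}(s,e)/((1+\epsilon)D)$, reading $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$.
> 2. Let $S:=\emptyset$, and $d_e:=1$ for every $e$.
> 3. While $\sum_e d_e\ge1$:
> 4. &emsp;Add to $S$ a site $s$ maximizing $\mathrm{gain}(s):=\sum_e(d_e-c(s,e))^+$.
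> 5. &emsp;Set $d_e:=\min\{d_e,\,c(s,e)\}$ for every $e$.
> 6. Return $S$.

*Figure 2: Young's greedy algorithm. Line 5 lowers $\sum_e d_e$ by exactly $\mathrm{gain}(s)$.*

**Guarantee 1** *Let $\epsilon>0$, and suppose some fractional solution $x$ has size at most $k$ and distance at most $D$. Then the greedy algorithm stops within $T=\lceil k\ln(n+n/\epsilon)\rceil$ linear-time iterations and returns a set $S$ with $|S|\le T$ and $\mathrm{dist}(S)\le(1+\epsilon)D$.*

**Proof:** Put $\delta=1/(1+\epsilon)$, so that $c(x)\le\delta$. (If $D=0$, then $c(x)=0$.) At all times,

$$\sum_e d_e\;\le\;\sum_{s,e}x(s,e)\,d_e\;\le\;c(x)+\sum_s x(s)\,\mathrm{gain}(s)\;\le\;\delta+k\max_s\mathrm{gain}(s).\tag{2}$$

The first step uses $\sum_s x(s,e)\ge1$. The second uses $d_e\le c(s,e)+(d_e-c(s,e))^+$ and $x(s,e)\le x(s)$.

Let $\Phi=\sum_e d_e-\delta$. It starts below $n$, and it is at least $1-\delta>0$ whenever the loop continues. By (2), each iteration takes $\Phi$ to at most $(1-1/k)\Phi\le\exp(-1/k)\Phi$. After a $T$th iteration we would therefore have

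$$\Phi<n\exp(-T/k)\le\frac{\epsilon}{1+\epsilon}=1-\delta,$$

so the loop stops by then. Each iteration adds one site and takes one pass over the distances to compute the gains.

At the end $\sum_e d_e<1$. Every $d_e$ is then below its initial value, so it equals $\min_{s\in S}c(s,e)$. Hence $c(S)<1$, which gives $\mathrm{dist}(S)\le(1+\epsilon)D$. (If $D=0$, then $c$ is finite only on pairs at distance 0.) $\square$

This completes the proof of the main theorem. The remaining sections reuse inequality (2).

## 3 Weighted K-Medians Algorithm

For weighted sites we make two changes to Figure 2. Before the loop, add every site of size zero to $S$ and update the $d_e$, so that these sites have no gain from then on. In line 4, maximize $\mathrm{gain}(s)/\mathrm{size}(s)$ over the sites of positive size.

**Guarantee 2** *Let $\epsilon>0$, and suppose a weighted instance has a fractional solution $x$ of size at most $k$ and distance at most $D$. Then the weighted algorithm uses at most one linear-time iteration per site and returns a set $S$ with $\mathrm{dist}(S)\le(1+\epsilon)D$ and*

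$$\mathrm{size}(S)\le k\ln(n+n/\epsilon)+\max_s\mathrm{size}(s).$$

**Proof:** Keep $\delta$ and $\Phi$ as above. When an iteration begins, the first two steps of (2) give $0<\Phi\le\sum_s x(s)\,\mathrm{gain}(s)$. So some site with $x(s)>0$ has positive gain, and therefore positive size. Thus $k>0$, and the chosen site $s^*$ has positive gain and is new. By the choice of $s^*$,

$$\Phi\le\sum_s x(s)\,\mathrm{size}(s)\,\frac{\mathrm{gain}(s^*)}{\mathrm{size}(s^*)}\le k\,\frac{\mathrm{gain}(s^*)}{\mathrm{size}(s^*)}.$$

The iteration therefore takes $\Phi$ to at most $\exp(-\mathrm{size}(s^*)/k)\,\Phi$. Just before the last iteration, if there is one,

$$1-\delta\le\Phi<n\exp(-\mathrm{size}(S)/k),$$

that is, $\mathrm{size}(S)<k\ln(n+n/\epsilon)$. One more site is then added. The distance bound follows from the stopping test as before. $\square$

## 4 K-Medians Without Loss in Distance

In this section we round a given fractional solution of the unweighted problem without increasing its distance. Inequality (2) holds for every fractional solution at once, so one greedy run can be compared with different solutions at different times. A *greedy step* for a cost $c$ means one execution of lines 4 and 5 of Figure 2 with that cost.

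**Lemma 1** *Let $c$ be a non-negative cost, and let $z$ be a fractional solution of size at most $\ell$ with $c(z)<\infty$. Start from any values $d_e\ge0$ with $\sum_e d_e\le c(z)+R$, where $0\le R<\infty$. After $t$ greedy steps, $\sum_e d_e\le c(z)+R\exp(-t/\ell)$.*

**Proof:** As in (2), $\sum_e d_e\le c(z)+\ell\max_s\mathrm{gain}(s)$. So a step takes $\Phi=\sum_e d_e-c(z)$ to at most $(1-1/\ell)\Phi$. The constraints (1) force $\ell\ge1$, and hence $0\le1-1/\ell\le\exp(-1/\ell)$. $\square$

The second solution we compare with is obtained by Lin and Vitter's filtering [9]. The last step, which gives a few elements their own nearest sites, follows [3, 13].

**Guarantee 3** *Given $k\le n$ and a fractional solution $x$ of size at most $k$ and finite distance, one can find in polynomial time a set $S$ with $\mathrm{dist}(S)\le\mathrm{dist}(x)$ and $|S|\le k\ln(n/k)+4k+3$.*

**Proof:** Lower the values $x(s,e)$, if necessary, so that $\sum_s x(s,e)=1$ for each $e$.

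For each $e$, scan the sites from nearest to farthest and collect the weights $x(s,e)$ until their total is exactly $1/2$, taking only part of the last weight if needed. Let $\theta_e<\infty$ be the distance to the last site scanned. Let $y(s,e)$ be twice the weight collected from $s$, and let $y(s)=2x(s)$. Then $y$ is a fractional solution of size at most $2k$.

Split each distance into two parts,

$$\mathrm{near}(s,e)=\min\{\mathrm{dist}(s,e),\theta_e\},\qquad\mathrm{far}(s,e)=(\mathrm{dist}(s,e)-\theta_e)^+.$$

The collected half of $e$'s weight lies at distance at most $\theta_e$, and the other half at distance at least $\theta_e$. With $\Theta=\sum_e\theta_e$, this gives

$$\mathrm{far}(y)=0,\qquad\mathrm{near}(y)\le\Theta,\qquad\mathrm{near}(x)=\tfrac12(\mathrm{near}(y)+\Theta).$$

Let $h=\lceil2k\ln2\rceil$. In Lemma 1 with $z=y$, taking $h$ steps at least halves $R$.

*Claim 1: We can find a set $S_1$ of at most $h$ sites with $\mathrm{near}(S_1)\le\mathrm{near}(x)$.*

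Start from $d_e=\theta_e$, and let $S_1$ be the sites chosen by $h$ greedy steps for the cost near. Since $\mathrm{near}(s,e)\le\theta_e$, we end with $\mathrm{near}(S_1)=\sum_e d_e$. By Lemma 1 with $z=y$, this is at most

$$\mathrm{near}(y)+\tfrac12(\Theta-\mathrm{near}(y))=\mathrm{near}(x).$$

*Claim 2: We can find a set $S_2$ of at most $\lceil k\ln(n/k)\rceil+h+k$ sites with $\mathrm{far}(S_2)\le\mathrm{far}(x)$.*

If $\mathrm{far}(x)>0$, let $\lambda=\mathrm{far}(x)/k$. Otherwise let $\lambda$ be a positive real number no larger than any positive value of far. Start from $d_e=\lambda$ and take $\lceil k\ln(n/k)\rceil$ greedy steps for the cost far. By Lemma 1 with $z=x$ and $R=n\lambda$,

$$\sum_e d_e\le\mathrm{far}(x)+k\lambda\le2k\lambda.$$

Take $h$ more steps. By Lemma 1 with $z=y$ and $R=2k\lambda$, we now have $\sum_e d_e\le k\lambda$.

So at most $k$ elements still have $d_e=\lambda$. Form $S_2$ by adding to the chosen sites a nearest site for each such element, which serves it at far cost 0. Every other element is already served at far cost $d_e<\lambda$. If $\mathrm{far}(x)>0$, these costs sum to at most $k\lambda=\mathrm{far}(x)$. Otherwise they are all 0, by the choice of $\lambda$. This proves Claim 2.

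Return $S=S_1\cup S_2$. For each element, a nearest site in $S$ minimizes both near and far over $S$. Therefore

$$\mathrm{dist}(S)=\mathrm{near}(S)+\mathrm{far}(S)\le\mathrm{near}(S_1)+\mathrm{far}(S_2)\le\mathrm{dist}(x).$$

Finally, $|S|\le k\ln(n/k)+(1+4\ln2)k+3$, and $1+4\ln2<4$. $\square$

A fractional solution of minimum distance among those of size at most $k$ can be found by linear programming. This answers the question of [13, §6] on the leading constant.

**Corollary 1** *Let $1\le k\le n$, and suppose an unweighted instance has a solution of size at most $k$ and finite distance. In polynomial time one can find at most $(\ln(n/k)+7)k$ sites whose total distance is no larger than that of any solution of size at most $k$.*

## References

[1] C. Boutsidis, E. Liberty, and M. Sviridenko. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528, 2015.

[2] M. Charikar and S. Guha. Improved combinatorial algorithms for the facility location and $k$-median problems. In *Proc. 40th IEEE Symposium on Foundations of Computer Science*, 1999.

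[3] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.

[4] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

[5] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. In *Proc. 9th ACM-SIAM Symposium on Discrete Algorithms*, pages 649–657, 1998.

[6] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[7] D. Hsu and M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv:1607.06203, 2016.

[8] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[9] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proc. 24th ACM Symposium on Theory of Computing*, pages 771–782, 1992.

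[10] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[11] N. E. Young. Greedy approximation algorithms for $k$-medians by randomized rounding. Technical Report PCS-TR99-344, Dartmouth College, 1999.

[12] N. E. Young. $K$-medians, facility location, and the Chernoff-Wald bound. In *Proc. 11th ACM-SIAM Symposium on Discrete Algorithms*, pages 86–95, 2000.

[13] N. E. Young. An improved approximation algorithm for $k$-Median. arXiv:2511.12230, 2025.
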